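\documentclass[11pt,a4paper]{article}
\usepackage{natbib}
\usepackage{amsmath,amssymb,times}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newenvironment{proof}[1][Proof]{\textbf{#1.} }{\ \rule{0.5em}{0.5em}}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}

\begin{document}

\title{On Recovering the Experiment from the Fisher Information in Stochastic Differential Equations with Random Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{Delattre13} and \citet{Maitra16} developed the asymptotic theory of the maximum likelihood estimator ($MLE$) for stochastic differential equations ($SDE$'s) with Gaussian random effects in the drift. Their theory summarizes the coefficients, initial values and observation times by the Fisher information and the Kullback-Leibler divergence. We ask how much of the statistical experiment survives this summary.

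With one or two random effects, all of it does. The Fisher information on an arbitrarily small open set of parameters determines the experiment, and hence the exact distribution of the $MLE$ for every sample size. With $d\geq 3$ random effects it determines the moments of the score up to order five, but in general not the sixth. The moments up to order $m(2m-1)$, where $m=\lceil d/2\rceil$, always determine the experiment, and examples with a covariate show that this order is sharp. For independent but non-identical observations we prove a matching continuity theorem, which is sharp already for a scalar $SDE$ without covariates. In particular, for $d\leq 2$, convergence of the averaged information on an open set is equivalent to convergence of the averaged laws of the standardized sufficient statistics, and it implies convergence of all the averaged Kullback-Leibler divergences.
\end{abstract}

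\section{Introduction}
\label{sec:intro}

\citet{Delattre13} and \citet{Maitra16} investigate likelihood inference for $n$ independent processes
\begin{equation}
dX_i(t)=\phi_i^\top b(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x^i,\quad 0\leq t\leq T_i.
\label{eq:sde}
\end{equation}
The $W_i$ are standard Brownian motions. The unobserved random effects $\phi_i\in\R^d$ are independent of them, and are independent and identically distributed ($iid$) with the $N(\mu,\Sigma)$ density $g(\varphi,\theta)$. The parameter $\theta=(\mu,\Sigma)$ ranges over $\Theta=\R^d\times\Sy_{++}$. Here $\Sy$, $\Sy_+$ and $\Sy_{++}$ denote the symmetric, nonnegative definite and positive definite $d\times d$ matrices. We work under the following assumption.
\begin{itemize}
\item[(H)] The functions $b:\R\to\R^d$ and $\sigma:\R\to(0,\infty)$ are $C^1$ and grow at most linearly.
\end{itemize}
For one individual, started at $x$ and observed on $[0,T]$, put
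\[
U=\int_0^T\frac{b(X(s))}{\sigma^2(X(s))}\,dX(s),\qquad
V=\int_0^T\frac{b(X(s))b(X(s))^\top}{\sigma^2(X(s))}\,ds.
\]
By Girsanov's theorem, the law of the path given $\phi=\varphi$ has density $L_\varphi=\exp(\varphi^\top U-\frac12\varphi^\top V\varphi)$ with respect to its law given $\phi=0$. The likelihood $\lambda(\theta)=\int L_\varphi\, g(\varphi,\theta)\,d\varphi$ is therefore \citep{Delattre13}
\begin{equation}
\lambda(\theta)=\frac{\exp\left\{\mu^\top U-\frac12\mu^\top V\mu
+\frac12(U-V\mu)^\top(\Sigma^{-1}+V)^{-1}(U-V\mu)\right\}}{\det(I+V\Sigma)^{1/2}}.
\label{eq:lik}
\end{equation}

The formula (\ref{eq:lik}) is the same for all $b$, $\sigma$, $x$ and $T$. These affect inference only through the law $\xi_{x,T}$ of $(U,V)$ given $\phi=0$. Accordingly, we call a probability measure $\xi$ on $\R^d\times\Sy_+$ a \emph{design} if
\begin{equation}
\int L_\varphi\,d\xi=1\qquad\mbox{for all }\varphi\in\R^d,
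\label{eq:design}
\end{equation}
and we associate with it the experiment $dP^\xi_\theta=\lambda(\theta)\,d\xi$, $\theta\in\Theta$. Under (H), each $\xi_{x,T}$ is a design, and so is any average of these laws. Models with observed covariates or a multivariate state also give designs, as long as the drift is linear in $\phi$ and Girsanov's formula holds. The simplest examples are the \emph{linear designs}, in which $U$ given $V$ is $N(0,V)$. They correspond to linear mixed models with exogenous regressors. For a diffusion, in contrast, the law of $V$ typically depends on the random effect.

The statistic $(U,V)$ is sufficient, and it can be read off from the first two derivatives of $\log\lambda$ at any one point; see (\ref{eq:invert}). Hence two designs give equivalent experiments in the sense of Le Cam if and only if they are equal. This remains true when $\theta$ is restricted to an open set.

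In the $iid$ case \citet{Delattre13} prove that the $MLE$ is asymptotically normal, with covariance matrix the inverse of the Fisher information $\mathcal I(\theta)$. \citet{Maitra16} take $d=1$ and allow $x^i$ and $T_i$ to vary. They study the information $\mathcal I_{x,T}(\theta)$ and the Kullback-Leibler divergence $\mathcal K_{x,T}(\theta,\theta')$ as functions of all their arguments. For convergent $(x^i,T_i)$ they obtain the limits of
\begin{equation}
\bar{\mathcal I}_n(\theta)=\frac1n\sum_{i=1}^n\mathcal I_{x^i,T_i}(\theta),\qquad
\bar{\mathcal K}_n(\theta,\theta')=\frac1n\sum_{i=1}^n\mathcal K_{x^i,T_i}(\theta,\theta'),
\label{eq:averages}
\end{equation}
in order to apply the theory of \citet{Hoadley71}. \citet[Section 3.2.1]{Ruse17} ask what convergence of $\bar{\mathcal I}_n$ requires of the model, and observe that convergence of moments of the covariates is not enough. \citet{Delattre20} surveys the area.

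All these works pass from the design to its information. In this article we ask whether one can pass back: \emph{must two designs with the same Fisher information be the same?} For general parametric families nothing of the kind holds, since suitably scaled normal and logistic location families have the same information. It also fails without random effects, where the information of a linear design is just $E(V)$.

With Gaussian random effects the answer is yes for $d\leq2$ and no for $d\geq3$. To give an answer in every dimension, we regard the information as the second moment of the score and ask how many moments are needed. Put
\begin{equation}
m=\lceil d/2\rceil,\qquad k_j=j(2j-1),\qquad r(d)=\max\{2,k_m\},
\label{eq:r}
\end{equation}
so that $r(d)=2,2,6,6,15,15,28,28,\ldots$ for $d=1,2,3,\ldots$. We prove that the moments of the score up to order $r(d)$, known on any open set, determine the design (Theorem \ref{th:iid}). For $d\geq3$ no smaller order does so, even if all the Kullback-Leibler divergences are given as well (Theorem \ref{th:sharp}). The same order governs convergence in the non-$iid$ set-up (Theorems \ref{th:noniid} and \ref{th:scalar}).

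Some earlier results point in the same direction. A natural exponential family is determined by its variance function \citep{Morris82}, but the families here are in general curved. For linear designs with $d=1$, the information about $\mu$ is essentially the Stieltjes transform of the law of $1/V$, and our theorem reduces to the uniqueness of that transform. The characterizations of sufficiency by preservation of information (see \citealp{Ay15}) compare an experiment with its image under a statistic, whereas we assume no relation between the two designs. \citet{Guo11} ask whether the minimum mean-square error in a Gaussian channel determines the input law; in our problem the input is Gaussian and the channel is unknown. \citet{Soltanalian26} studies which features of a Gaussian regression design are fixed by its Fisher information. The algebra behind the numbers $k_j$ is due to \citet{Faraut90}; our contribution is its connection with the statistical problem.

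Section \ref{sec:iid} treats the $iid$ set-up and Section \ref{sec:noniid} the non-$iid$ set-up. Section \ref{sec:conclusion} contains concluding remarks, and the algebraic result that we need is proved in the Appendix.

Throughout, $\Omega$ is an arbitrary nonempty open subset of $\Theta$, and $E^\xi_\theta$ is expectation under $P^\xi_\theta$. We write $\mathcal K^\xi(\theta,\theta')=E^\xi_\theta\log\{\lambda(\theta)/\lambda(\theta')\}$, and drop the superscript $\xi$ when the design is clear. For $A\in\Sy$, the symbol $\partial_A$ denotes the derivative with respect to $\Sigma$ in the direction $A$.

\section{Recovery of the experiment in the $iid$ set-up}
\label{sec:iid}

By (\ref{eq:lik}), $\log\lambda$ is quadratic in $\mu$, with gradient $\gamma$ and Hessian $-J$, where
\begin{equation}
\gamma=(I+V\Sigma)^{-1}(U-V\mu),\qquad
J=(I+V\Sigma)^{-1}V=\Sigma^{-1}-\Sigma^{-1}(\Sigma^{-1}+V)^{-1}\Sigma^{-1}.
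\label{eq:gammaJ}
\end{equation}
Thus $J$ is the observed information about $\mu$, and $0\leq J\leq\Sigma^{-1}$. Inside $E_\theta$ both statistics are evaluated at $\theta$. Since $I-J\Sigma=(I+V\Sigma)^{-1}$, they determine $(U,V)$:
\begin{equation}
V=(I-J\Sigma)^{-1}J,\qquad U=(I-J\Sigma)^{-1}\gamma+V\mu.
\label{eq:invert}
\end{equation}
Direct differentiation gives
\begin{equation}
\nabla_\mu\gamma=-J,\qquad\partial_A\gamma=-JA\gamma,\qquad\partial_AJ=-JAJ.
\label{eq:rules}
\end{equation}
The Gaussian density satisfies the heat equation $\partial_Ag=\frac12\tr(A\nabla^2_\mu)g$, and so does $\lambda$. The score in the direction $(h,A)\in\R^d\times\Sy$ is therefore
\[
s_{h,A}=h^\top\gamma+\tfrac12\left\{\gamma^\top A\gamma-\tr(AJ)\right\}.
\]
Its $k$-th moment is the form $\mathcal T_k(\theta):(h,A)\mapsto E_\theta\left(s_{h,A}^k\right)$. In particular $\mathcal T_2=\mathcal I$.

\subsection{Recovery from finitely many moments of the score}
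\label{subsec:positive}

We shall generate the moments of $J$ from one another by differentiating in $\theta$. The next theorem says which moments can be reached in this way.

Let $\mathcal P$ be the space of real polynomials on $\Sy$. For $p\in\mathcal P$, $A\in\Sy$ and an invertible matrix $B$, define
\[
(\delta_Ap)(Y)=\frac{d}{dt}\,p(Y+tYAY)\Big|_{t=0},\qquad p^B(Y)=p(BYB^\top).
\]
Let $p(\partial)$ be the constant coefficient differential operator with $p(\partial)e^{\tr(AY)}=p(A)e^{\tr(AY)}$. Let $\Delta_l(Y)$ be the leading principal minor of order $l$. For $1\leq j\leq m$ put
\[
p_j=\Delta_{2j-1}^{\,j},\qquad\mathcal E_j=\operatorname{span}\{p_j^B:B\mbox{ invertible}\}.
\]
These polynomials are homogeneous of degree $k_j$. Finally, let $q_k(Y)=E\left[(z^\top Yz-\tr Y)^k\right]$, where $z\sim N(0,I)$.

\begin{theorem}
\label{th:algebra}
\begin{itemize}
\item[(i)] Every homogeneous polynomial of degree $k\geq1$ is a linear combination of polynomials $\delta_Ap$ with $p$ homogeneous of degree $k-1$ and, if $k=k_j$ for some $1\leq j\leq m$, of an element of $\mathcal E_j$.
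\item[(ii)] For $2\leq j\leq m$, the span of $\{q_{k_j}^B:B\mbox{ invertible}\}$ contains $\mathcal E_j$.
\item[(iii)] For $2\leq j\leq m$ there is a constant $c_j\neq0$ such that, on $\Sy_{++}$,
\[
p_j(-\partial)\left[q(Y^{-1})\right]=0\quad\mbox{if }q\in\mathcal P,\ \deg q<k_j;\qquad
p_j(-\partial)\left[p_j(Y^{-1})\right]=c_j\,p_j(Y^{-1})^2.
\]
\end{itemize}
\end{theorem}

Parts (i) and (iii) are essentially contained in the composition series of \citet{Faraut90}, at the parameter value zero. The Appendix derives all three parts from standard facts on symmetric cones.

\subsubsection{Moments of the observed information}

For $p\in\mathcal P$ let $\Phi_p(\theta)=E_\theta\,p(J)$. For a polynomial $F(\gamma,J)$ and a multi-index $\beta$, let
\[
F_\beta(J)=E\left[(\partial^\beta_\gamma F)(Z,J)\right],\qquad Z\sim N(0,J),
\]
where $J$ is held fixed. This is a polynomial in $J$, because Gaussian moments are polynomials in the covariance matrix. Assign \emph{weight} one to the entries of $\gamma$ and weight two to those of $J$. If $F$ has weight at most $w$, then
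\begin{equation}
\deg F_\beta\leq(w-|\beta|)/2.
\label{eq:degree}
\end{equation}

\begin{lemma}
\label{lem:heat}
The following hold for every design.
\begin{itemize}
\item[(i)] $E_\theta\exp(h^\top\gamma)\leq\exp(\frac12h^\top\Sigma^{-1}h)$ for all $h\in\R^d$.
\item[(ii)] $\Phi_p$ is $C^\infty$ on $\Theta$. On a compact set, each of its derivatives is bounded by a constant that does not depend on the design.
\item[(iii)] $\Phi_{\delta_Ap}=\left\{\frac12\tr(A\nabla^2_\mu)-\partial_A\right\}\Phi_p$.
\item[(iv)] $E_\theta F(\gamma,J)=\sum_\beta\frac{1}{\beta!}\,\partial^\beta_\mu\Phi_{F_\beta}(\theta)$ for every polynomial $F$.
\end{itemize}
\end{lemma}

\begin{proof}
The ratio $\lambda(\mu+h,\Sigma)/\lambda(\mu,\Sigma)=\exp(h^\top\gamma-\frac12h^\top Jh)$ has mean one under $P_\theta$, and $J\leq\Sigma^{-1}$. This gives (i).

By Fubini's theorem,
\begin{equation}
\Phi_p(\theta)=\int G_p(\varphi,\Sigma)\,g(\varphi,\theta)\,d\varphi,\qquad
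G_p(\varphi,\Sigma)=\int p(J)L_\varphi\,d\xi.
\label{eq:G}
\end{equation}
By (\ref{eq:design}), $|G_p|\leq\sup\{|p(Y)|:0\leq Y\leq\Sigma^{-1}\}$. By (\ref{eq:rules}) and dominated convergence, $\partial_AG_p=-G_{\delta_Ap}$. Hence all the $\Sigma$-derivatives of $G_p$ are locally bounded, uniformly in $\varphi$ and $\xi$. Each $\theta$-derivative of $g$ is dominated, locally in $\theta$, by an integrable function of $\varphi$. We may therefore differentiate (\ref{eq:G}) under the integral sign any number of times, which proves (ii). The product rule and the heat equation for $g$ then give (iii).

For (iv), define the Hermite polynomials by $\exp(h^\top\gamma-\frac12h^\top Jh)=\sum_\beta h^\beta H_\beta(\gamma,J)/\beta!$. The expansion $F=\sum_\beta F_\beta H_\beta/\beta!$ holds for $F=e^{h^\top\gamma}$, for which $F_\beta=h^\beta e^{h^\top Jh/2}$. Comparing powers of $h$ shows that it holds for monomials in $\gamma$, and thus for all polynomials $F$. Moreover,
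\[
\Phi_p(\mu+h,\Sigma)=E_\theta\left[p(J)\exp(h^\top\gamma-\tfrac12h^\top Jh)\right].
\]
By (i) we may differentiate under the expectation at $h=0$. This gives $\partial^\beta_\mu\Phi_p=E_\theta[p(J)H_\beta]$, and (iv) follows.
\end{proof}

\medskip
Taking $F=(h^\top\gamma)^2$ in (iv) recovers the familiar fact that the $\mu$-block of $\mathcal I(\theta)$ is
\begin{equation}
M(\theta)=E_\theta(J).
\label{eq:M}
\end{equation}
For $d=1$ and $\Sigma=\omega^2$, iteration of (iii) yields the explicit formula
\[
E_\theta\left[\left(\frac{V}{1+\omega^2V}\right)^{k+1}\right]
=\frac1{k!}\left(\frac12\frac{\partial^2}{\partial\mu^2}-\frac{\partial}{\partial\omega^2}\right)^kM(\theta),\qquad k\geq0.
\]

\subsubsection{Application to the comparison of two designs}
\label{subsubsec:induction}

Fix $1\leq j\leq m$. Suppose that two designs $\xi$ and $\tilde\xi$ have the same $\mathcal T_k$ on $\Omega$ for $k=2$ and for $k=k_l$, $2\leq l\leq j$. Consider the vector space
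\[
\mathcal N=\left\{p\in\mathcal P:\Phi^\xi_p=\Phi^{\tilde\xi}_p\mbox{ on }\Omega\right\}.
\]
Since $\Omega$ is open, Lemma \ref{lem:heat}(iii) shows that $\delta_A\mathcal N\subset\mathcal N$ for all $A$. By (\ref{eq:M}), $\mathcal N$ contains all polynomials of degree at most one.

Let $k\geq2$, with $k<k_{j+1}$ if $j<m$, and assume inductively that $\mathcal N$ contains all polynomials of degree less than $k$. If $k$ is none of $k_2,\ldots,k_m$, then Theorem \ref{th:algebra}(i) shows that $\mathcal N$ contains those of degree $k$.

Otherwise $k=k_l$ with $2\leq l\leq j$. Let $B$ be invertible, $A=B^\top B$ and $F=(2s_{0,A})^k$. If $Z\sim N(0,J)$, then $Z^\top AZ=|BZ|^2$ has the law of $z^\top BJB^\top z$. Hence $F_0=q_k^B$, and Lemma \ref{lem:heat}(iv) reads
\begin{equation}
\Phi_{q_k^B}(\theta)=2^k\,\mathcal T_k(\theta)(0,A)-\sum_{\beta\neq0}\frac1{\beta!}\,\partial^\beta_\mu\Phi_{F_\beta}(\theta).
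\label{eq:step}
\end{equation}
By (\ref{eq:degree}), the $F_\beta$ on the right have degree less than $k$, so they belong to $\mathcal N$. The right side is thus the same on $\Omega$ for both designs, and $q_k^B\in\mathcal N$. Theorem \ref{th:algebra}(ii) gives $\mathcal E_l\subset\mathcal N$, and Theorem \ref{th:algebra}(i) completes the induction step.

It follows from Lemma \ref{lem:heat}(iv) and (\ref{eq:degree}) that $E_\theta F(\gamma,J)$ is the same for both designs whenever $\theta\in\Omega$ and $F$ has weight less than $2k_{j+1}$. If $j=m$, this holds for every polynomial $F$. In that case fix one $\theta\in\Omega$. Since $J$ is bounded, Lemma \ref{lem:heat}(i) shows that the law of $(\gamma,J)$ is determined by its moments. By (\ref{eq:invert}) we obtain $P^\xi_\theta=P^{\tilde\xi}_\theta$, and division by $\lambda(\theta)>0$ gives $\xi=\tilde\xi$. We have proved the following.

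\begin{theorem}
\label{th:iid}
Let $1\leq j\leq m$. Suppose that two designs have, on $\Omega$, the same Fisher information and the same score moments $\mathcal T_{k_l}$ for $2\leq l\leq j$. Then they have the same $E_\theta F(\gamma,J)$ on $\Omega$ for every polynomial $F$ of weight less than $2k_{j+1}$. If $j=m$, the designs are equal.

In particular, the restrictions of $\mathcal T_2,\ldots,\mathcal T_{r(d)}$ to $\Omega$ determine the design, and for $d\leq2$ the restriction of the Fisher information alone does so.
\end{theorem}

For example, take two $iid$ models (\ref{eq:sde}) satisfying (H), with $d\leq2$ and with possibly different $b$, $\sigma$, $x$ and $T$. If their information matrices agree on $\Omega$, then $(U,V)$ has the same conditional law $L_\varphi\,d\xi$ in both. The $MLE$, the likelihood ratio statistic and every other function of the likelihood then have the same exact distribution in the two models. This holds for every $n$ and for every distribution of the random effects, Gaussian or not.

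In any dimension, the case $j=1$ has the following consequence.

\begin{corollary}
\label{cor:five}
The Fisher information on $\Omega$ determines, on $\Omega$, the expectation of every product of $\theta$-derivatives of $\log\lambda$ whose orders are positive and add up to at most five. In particular it determines $\mathcal T_3$, $\mathcal T_4$ and $\mathcal T_5$.
\end{corollary}

\begin{proof}
By (\ref{eq:rules}), a derivative of $\log\lambda$ of order $a\geq1$ is a polynomial in $(\gamma,J)$ of weight at most $2a$. The product has weight at most $10$, and $2k_2=12$.
\end{proof}

\medskip
The curvature of \citet{Efron75}, the bias coefficient of \citet{Cox68} and the Bartlett factor of \citet{Lawley56} involve only such products, of total order at most four. In this model they are therefore all determined by the Fisher information.

The same method shows that, for $d\leq2$, the orthogonality of $\mu$ and $\Sigma$ familiar from linear mixed models occurs in no other design.

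\begin{corollary}
\label{cor:orth}
For $d\leq2$ the following are equivalent: (a) the mixed $(\mu,\Sigma)$-block of $\mathcal I$ vanishes on $\Omega$; (b) the design is linear; (c) the law of $V$ under $P_\theta$ does not depend on $\theta$.
\end{corollary}

\begin{proof}
Lemma \ref{lem:heat}(iv) gives
\begin{equation}
E_\theta\left(s_{h,0}\,s_{0,A}\right)=\sum_{a,c,l}h_aA_{cl}\,\partial_{\mu_c}M_{al}(\theta).
\label{eq:mixed}
\end{equation}
In a linear design, $V$ has the same law under every $P_\theta$. Given $V$, the statistic $U$ is $N(V\mu,V+V\Sigma V)$, so that $\gamma$ is $N(0,J)$. Thus (b) implies (c), and (c) implies (a) by (\ref{eq:M}) and (\ref{eq:mixed}).

Assume (a). On $\Omega$ the array $\partial_{\mu_c}M_{al}$ is antisymmetric in $(c,l)$ and symmetric in $(a,l)$, so it vanishes. The space $\{p:\nabla_\mu\Phi_p=0\mbox{ on }\Omega\}$ therefore contains the polynomials of degree at most one. It is preserved by every $\delta_A$, so it equals $\mathcal P$ by Theorem \ref{th:algebra}(i) with $m=1$. For a fixed $\theta\in\Omega$, Lemma \ref{lem:heat}(iv) now gives $E_\theta F(\gamma,J)=E_\theta F_0(J)$ for all $F$. Hence $(\gamma,J)$ has the same moments as in the linear design whose $V$ has the same law under $P_\theta$. As at the end of the proof of Theorem \ref{th:iid}, the two designs coincide.
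\end{proof}

\subsection{Sharpness for three or more random effects}
\label{subsec:sharp}

Let $d\geq3$ and $2\leq j\leq m$. Choose a $C^\infty$ function $f\geq0$, not identically zero, with compact support in $\Sy_{++}$, and put $w=p_j(\partial)f$. For $q\in\mathcal P$ and $\Sigma\in\Sy_{++}$, integration by parts and Theorem \ref{th:algebra}(iii) give
\begin{equation}
\int q\left((\Sigma+S)^{-1}\right)w(S)\,dS=
\begin{cases}
0&\mbox{if }\deg q<k_j,\\[1mm]
c_j\int p_j\left((\Sigma+S)^{-1}\right)^2f(S)\,dS\neq0&\mbox{if }q=p_j.
\end{cases}
\label{eq:parts}
\end{equation}
In particular $\int w\,dS=0$ and $w\not\equiv0$. The positive and negative parts of $w$, divided by their common integral, are thus the densities of two mutually singular probability measures $\nu_+$ and $\nu_-$.

Let $\xi_\pm$ be the linear design with $V=S^{-1}$ and $S\sim\nu_\pm$. It is the design of the scalar $SDE$
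\begin{equation}
dX(t)=\phi^\top S^{-1/2}\psi(t)\,dt+dW(t),\quad0\leq t\leq1,\qquad
\psi(t)=\left(\sqrt2\cos2\pi at\right)_{a=1}^d,
\label{eq:covariate}
\end{equation}
where $S$ is an observed covariate independent of $(\phi,W)$. Indeed, $\int_0^1\psi\psi^\top dt=I$.

For these designs $J=(\Sigma+S)^{-1}$. By (\ref{eq:parts}), they have the same $\Phi_q$ on $\Theta$ whenever $\deg q<k_j$. By Lemma \ref{lem:heat}(iv), they have the same $\mathcal T_k$ for $k<k_j$. Suppose that they had the same $\mathcal T_{k_j}$ at some $\theta$. By (\ref{eq:step}) they would have the same $\Phi_{q^B_{k_j}}(\theta)$ for all invertible $B$, and by Theorem \ref{th:algebra}(ii) the same $\Phi_{p_j}(\theta)$. This contradicts (\ref{eq:parts}).

Finally, given $S$, the statistic $SU$ is $N(\mu,\Sigma+S)$ under $P_\theta$. Let $\theta'=(\mu+h,\Sigma+A)\in\Theta$. The formula for the divergence between two normal laws gives
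\begin{align*}
2\mathcal K(\theta,\theta')
&=\int\left[\log\frac{\det(\Sigma+A+S)}{\det(\Sigma+S)}+\tr\left\{(hh^\top-A)(\Sigma+A+S)^{-1}\right\}\right]\nu_\pm(dS)\\
&=\int_0^1\tr\{AM(\mu,\Sigma+tA)\}\,dt+\tr\{(hh^\top-A)M(\theta')\}.
\end{align*}
The function $M$ is common to the two designs, so their divergences agree. This establishes the next theorem.

\begin{theorem}
\label{th:sharp}
Let $d\geq3$ and $2\leq j\leq m$. There are two mutually singular designs $\xi_+$ and $\xi_-$ of the form (\ref{eq:covariate}) that have the same Kullback-Leibler divergence on $\Theta\times\Theta$ and the same $\mathcal T_k$ on $\Theta$ for all $k<k_j$, but different $\mathcal T_{k_j}(\theta)$ at every $\theta$.
\end{theorem}

The case $j=m$ shows that the order $r(d)$ in Theorem \ref{th:iid} cannot be lowered. The case $j=2$ shows that five cannot be replaced by six in Corollary \ref{cor:five}.

\section{Recovery of the limiting design in the non-$iid$ set-up}
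\label{sec:noniid}

Now let $(x^i,T_i)$ be any sequence in $\R\times(0,\infty)$, not necessarily bounded or convergent. The average $\bar\xi_n=n^{-1}\sum_{i=1}^n\xi_{x^i,T_i}$ is a design. Since $\mathcal T_k$ and $\mathcal K$ are linear in the design, its information and divergence are the averages (\ref{eq:averages}). Likewise its score moments $\bar{\mathcal T}_{k,n}$ are the averages of the individual ones.

Let $\Lambda_n(\theta)$ be the law of $(\gamma,J)$ under $P^{\bar\xi_n}_\theta$, that is, the average of the laws of the standardized sufficient statistics $(\gamma_i,J_i)$. It is carried by the closed set
\[
D_\theta=\R^d\times\{Y\in\Sy:0\leq Y\leq\Sigma^{-1}\}.
\]
Working with $(\gamma,J)$ in place of $(U,V)$ allows $V_i$ to tend to infinity.

\subsection{Convergence of the averaged information}
\label{subsec:continuity}

The arguments of this subsection use only the fact that each $\bar\xi_n$ is a design.

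\subsubsection{From the score moments to weak convergence}
\label{subsubsec:weak}

Suppose that $\bar{\mathcal T}_{k,n}$ converges pointwise on $\Omega$ for $2\leq k\leq r(d)$. This time let $\mathcal N$ be the space of those $p\in\mathcal P$ for which $\Phi^{\bar\xi_n}_p$ converges pointwise on $\Omega$. By Lemma \ref{lem:heat}(ii) and the Arzel\`a-Ascoli theorem, pointwise convergence on $\Omega$ entails convergence of all derivatives there. Hence $\delta_A\mathcal N\subset\mathcal N$ by Lemma \ref{lem:heat}(iii).

We repeat the induction of Section \ref{subsubsec:induction}. The space $\mathcal N$ contains the polynomials of degree at most one, by (\ref{eq:M}). If it contains those of degree less than $k_l$, where $2\leq l\leq m$, then every term on the right of (\ref{eq:step}) converges, so that $q^B_{k_l}\in\mathcal N$. Parts (i) and (ii) of Theorem \ref{th:algebra} therefore give $\mathcal N=\mathcal P$.

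By Lemma \ref{lem:heat}(iv), all moments of $\Lambda_n(\theta)$ converge for $\theta\in\Omega$. By Lemma \ref{lem:heat}(i), the sequence $\Lambda_n(\theta)$ is tight, polynomials are uniformly integrable along it, and every limit point has a finite moment generating function. The limit points thus have the same moments and are determined by them. Hence $\Lambda_n(\theta)$ converges weakly.

\subsubsection{Change of the parameter}
\label{subsubsec:change}

Suppose now that $\Lambda_n(\theta)$ converges weakly for one $\theta=(\mu,\Sigma)$. Let $\theta'=(\mu+h,\Sigma+A)$ be any point of $\Theta$, and put $\theta_t=(\mu+th,\Sigma+tA)$ for $0\leq t\leq1$. Since $I+V(\Sigma+tA)=(I+V\Sigma)(I+tJA)$, the statistics (\ref{eq:gammaJ}) at $\theta_t$ are
\[
\gamma_t=(I+tJA)^{-1}(\gamma-tJh),\qquad J_t=(I+tJA)^{-1}J.
\]
These expressions are continuous on the whole of $[0,1]\times D_\theta$. Indeed, $I+tJA$ has the same determinant as
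\[
\left(I-J^{1/2}\Sigma J^{1/2}\right)+J^{1/2}(\Sigma+tA)J^{1/2},
\]
which is a sum of two nonnegative definite matrices with no common nonzero null vector.

Let $R=\lambda(\theta')/\lambda(\theta)$. Integrating the score along the segment gives
\begin{equation}
\log R=\int_0^1\left[h^\top\gamma_t+\tfrac12\left\{\gamma_t^\top A\gamma_t-\tr(AJ_t)\right\}\right]dt.
\label{eq:logR}
\end{equation}
This is a continuous function on $D_\theta$, of at most quadratic growth in $\gamma$. Under $P_\theta$, the ratio $R$ is also the conditional expectation of $g(\phi,\theta')/g(\phi,\theta)$ given $(U,V)$. The latter variable is integrable, and its law does not depend on the design. Hence $R$ is uniformly integrable along $\Lambda_n(\theta)$.

For bounded continuous $F$ it follows that
\[
\int F\,d\Lambda_n(\theta')=\int F(\gamma_t,J_t)\big|_{t=1}\,R\,d\Lambda_n(\theta)
\]
converges. Since $\Lambda_n(\theta')$ is tight, it converges weakly.

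Lastly, $\bar{\mathcal T}_{k,n}(\theta)$ and $\bar{\mathcal K}_n(\theta,\theta')=-\int\log R\,d\Lambda_n(\theta)$ are integrals of continuous functions of polynomial growth. By Lemma \ref{lem:heat}(i), they converge to the corresponding integrals under the limit of $\Lambda_n(\theta)$. Combining this with Section \ref{subsubsec:weak}, we arrive at a continuity theorem.

\begin{theorem}
\label{th:noniid}
Assume (H), and let the $(x^i,T_i)$ be arbitrary. The following are equivalent.
\begin{itemize}
\item[(a)] $\bar{\mathcal T}_{k,n}(\theta)$ converges for all $\theta\in\Omega$ and $2\leq k\leq r(d)$.
\item[(b)] $\Lambda_n(\theta)$ converges weakly for some $\theta\in\Theta$.
\item[(c)] $\Lambda_n(\theta)$ converges weakly for every $\theta\in\Theta$.
\end{itemize}
When they hold, $\bar{\mathcal T}_{k,n}(\theta)$ and $\bar{\mathcal K}_n(\theta,\theta')$ converge for all $k$ and all $\theta,\theta'\in\Theta$. For $d\leq2$, condition (a) says only that $\bar{\mathcal I}_n$ converges on $\Omega$. The same statements hold for any sequence of designs in place of $\bar\xi_n$.
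\end{theorem}

In the setting of \citet{Maitra16}, the existence of the Kullback-Leibler limits is thus a consequence of the existence of the information limit. For $d\leq2$, condition (b) is also a necessary and sufficient condition for the convergence discussed by \citet{Ruse17}, in the case where every drift parameter carries a Gaussian random effect.

\subsection{Sharpness for a scalar $SDE$ without covariates}
\label{subsec:scalar}

We now show that the initial values can play the role of the covariate in (\ref{eq:covariate}). Let $d\geq3$ and $2\leq j\leq m$, and take $f$, $\nu_\pm$, $\xi_\pm$ and $\psi$ from Section \ref{subsec:sharp}. Choose $S_1,S_2,\ldots$ in the support of $f$ so that the empirical distributions of $(S_{2i})$ and $(S_{2i-1})$ converge weakly to $\nu_+$ and $\nu_-$, respectively.

Put $y_l=4l^2$. The intervals $[y_l-l,y_l+l]$ are disjoint, so there is a bounded $C^\infty$ function $b$ with
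\[
b(x)=S_l^{-1/2}\psi(lx)\qquad\mbox{for }|x-y_l|\leq l,\quad l\geq1.
\]
Take $\sigma=1$, so that (H) holds, and write $\xi^l=\xi_{y_l,1}$.

Given $\phi=0$, the process started at $y_l$ is $y_l+W$. With probability tending to one it stays in the $l$-th interval up to time one. Since $\psi$ has period one, on that event
\[
V=S_l^{-1/2}\left\{\int_0^1(\psi\psi^\top)(lW(t))\,dt\right\}S_l^{-1/2}.
\]
The entries of $\psi\psi^\top-I$ are trigonometric polynomials without constant term, and for real $a\neq0$,
\[
E\left|\int_0^1e^{\mathrm iaW(t)}dt\right|^2=\int_0^1\!\!\int_0^1e^{-a^2|t-s|/2}\,ds\,dt\leq\frac4{a^2}.
\]
Therefore $V-S_l^{-1}\to0$ in $\xi^l$-probability as $l\to\infty$.

Because $b$ is bounded, $\int L_\varphi^2\,d\xi^l=\int L_{2\varphi}\,e^{\varphi^\top V\varphi}\,d\xi^l$ is bounded in $l$ for each $\varphi$. By the Cauchy-Schwarz inequality, $V-S_l^{-1}\to0$ in probability under $L_\varphi\,d\xi^l$ as well. Dominated convergence in (\ref{eq:G}) now gives
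\[
\Phi^{\xi^l}_q(\theta)-q\left((\Sigma+S_l)^{-1}\right)\longrightarrow0,\qquad q\in\mathcal P,\quad\theta\in\Theta.
\]

Let $T_i=1$ and $x^i=y_{2i}$. Averaging the last display, we find that $\Phi_q^{\bar\xi_n}\to\Phi_q^{\xi_+}$ on $\Theta$ for every $q$. As in Section \ref{subsubsec:weak}, $\Lambda_n(\theta)$ then converges to the law of $(\gamma,J)$ under $P_\theta^{\xi_+}$. By Section \ref{subsubsec:change}, the averaged score moments and divergences converge to those of $\xi_+$. For $x^i=y_{2i-1}$ they converge in the same way to those of $\xi_-$.

Finally, merge the two sequences of initial values, keeping the order within each. Use alternating blocks so long that the proportion of terms from the first sequence has lower limit zero and upper limit one. Each average along the merged sequence is the corresponding convex combination of averages along the two sequences. It therefore converges if and only if the two limits agree. In view of Theorem \ref{th:sharp}, we obtain the following.

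\begin{theorem}
\label{th:scalar}
Let $d\geq3$ and $2\leq j\leq m$. There are a bounded $C^\infty$ function $b$ and initial values $x^i$ for which the model (\ref{eq:sde}), with $\sigma=1$ and $T_i=1$, has the following properties. The averages $\bar{\mathcal K}_n$ and $\bar{\mathcal T}_{k,n}$, $k<k_j$, converge everywhere; in particular, so does $\bar{\mathcal I}_n$. However, neither $\bar{\mathcal T}_{k_j,n}(\theta)$ nor $\Lambda_n(\theta)$ converges at any $\theta$. Hence the order $r(d)$ in Theorem \ref{th:noniid} cannot be lowered.
\end{theorem}

\section{Summary and conclusion}
\label{sec:conclusion}

\citet{Delattre13} and \citet{Maitra16} use the Fisher information to describe the first order behaviour of the $MLE$. We have shown that with at most two Gaussian random effects this function determines the entire experiment, and that its convergence forces convergence of the averaged laws of the standardized sufficient statistics. With more random effects, further moments of the score are needed, precisely those of orders $6,15,\ldots,m(2m-1)$. The positive results require no density for $(U,V)$, no invertibility of $V$ or of the information, and no restriction on the initial values and observation times.

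It is essential that $\Sigma$ is allowed to vary. For $d=1$ and a fixed variance, the information of a linear design depends only on the first two moments of $J$. Also, what is recovered is the experiment and not the coefficients: for $d=1$ and a given $T$, all equations with $b=\sigma$ have the same design.

Our examples for $d\geq3$ use either a covariate or an unbounded sequence of initial values. We do not know whether the order $r(d)$ can be lowered when both designs are required to come from a single initial value and observation time in an equation of the form (\ref{eq:sde}).

\section*{Appendix}

A partition is a vector of integers $\kappa_1\geq\cdots\geq\kappa_d\geq0$, and $|\kappa|=\sum_i\kappa_i$. Let $e_i$ be the $i$-th unit vector, let $\ell_A(Y)=\tr(AY)$, and put
\[
(\alpha)_\kappa=\prod_{i=1}^d\prod_{l=1}^{\kappa_i}\left(\alpha+l-1-\frac{i-1}2\right).
\]
Equip $\mathcal P$ with the Fischer inner product $\langle p,q\rangle=(p(\partial)q)(0)$. Call a subspace \emph{invariant} if it is preserved by $p\mapsto p^B$ for every invertible $B$. We use three published facts.

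\begin{itemize}
\item[(F1)] $\mathcal P$ is the orthogonal direct sum of irreducible, pairwise inequivalent invariant subspaces $\mathcal P_\kappa$, indexed by partitions. The space $\mathcal P_\kappa$ consists of homogeneous polynomials of degree $|\kappa|$, and is generated by $\Delta_1^{\kappa_1-\kappa_2}\Delta_2^{\kappa_2-\kappa_3}\cdots\Delta_d^{\kappa_d}$ \citep[Section XI.2]{Faraut94}.

\item[(F2)] For $p\in\mathcal P_\kappa$, $\alpha\in\R$ and $Y\in\Sy_{++}$,
\[
p(-\partial)(\det Y)^{-\alpha}=(\alpha)_\kappa(\det Y)^{-\alpha}p(Y^{-1}).
\]
For large $\alpha$ this is the Laplace transform formula of \citet[Section XI.2]{Faraut94}. It extends to all $\alpha$ because, after multiplication by $(\det Y)^\alpha$, both sides are polynomials in $\alpha$.

\item[(F3)] The products $\ell_Ap$, with $A\in\Sy$ and $p\in\mathcal P_\kappa$, span the sum of all the spaces $\mathcal P_{\kappa+e_i}$ for which $\kappa+e_i$ is a partition. This is the Pieri rule for zonal polynomials, whose coefficients are strictly positive \citep[Theorem 6.1]{Stanley89}. The zonal polynomials give the reproducing kernels of the $\mathcal P_\kappa$, up to positive factors \citep[Chapter XI]{Faraut94}.
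\end{itemize}

We write $[p]_\kappa$ for the component of $p$ in $\mathcal P_\kappa$. By (F1), an invariant subspace contains $\mathcal P_\kappa$ as soon as one of its elements has a nonzero component in $\mathcal P_\kappa$. Let $\rho_j$ be the partition with $2j-1$ parts equal to $j$ and the remaining parts zero. Then $|\rho_j|=k_j$ and $\mathcal P_{\rho_j}=\mathcal E_j$.

\medskip
\noindent
\begin{proof}[Proof of Theorem \ref{th:algebra}]
(i) Let $p\in\mathcal P_\kappa$. Apply $\ell_A(-\partial)$, which is minus the derivative in the direction $A$, to both sides of (F2). Using (F3) and (F2) on the left and the product rule on the right, we obtain
\[
\sum_i(\alpha)_{\kappa+e_i}\,[\ell_Ap]_{\kappa+e_i}=(\alpha)_\kappa\left(\alpha\,\ell_Ap+\delta_Ap\right),
\]
where the sum is over those $i$ for which $\kappa+e_i$ is a partition. Now $(\alpha)_{\kappa+e_i}=(\alpha)_\kappa\left(\alpha+\kappa_i-\frac{i-1}2\right)$. Dividing by $(\alpha)_\kappa$ for large $\alpha$ and cancelling $\alpha\,\ell_Ap$ gives
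\begin{equation}
\delta_Ap=\sum_i\left(\kappa_i-\frac{i-1}2\right)[\ell_Ap]_{\kappa+e_i}.
\tag{A.1}
\label{eq:raise}
\end{equation}

Let $\mathcal D_k$ be the span of the $\delta_Ap$ with $p$ homogeneous of degree $k-1$. It is invariant, since $(\delta_Ap)^B=\delta_{B^\top AB}(p^B)$. Let $|\kappa|=k$, and call an index $i$ removable if $\kappa-e_i$ is a partition. For a removable $i$, (F3) provides $A$ and $p\in\mathcal P_{\kappa-e_i}$ with $[\ell_Ap]_\kappa\neq0$. By (\ref{eq:raise}),
\[
[\delta_Ap]_\kappa=\tfrac12\,(2\kappa_i-1-i)\,[\ell_Ap]_\kappa.
\]
Hence $\mathcal P_\kappa\subset\mathcal D_k$ unless every removable $i$ satisfies $i=2\kappa_i-1$.

Since $i-2\kappa_i$ is strictly increasing in $i$, at most one index satisfies this equation. In the exceptional case $\kappa$ therefore has exactly one removable index $i$, so it consists of $i$ equal nonzero parts. If their common value is $j$, then $i=2j-1\leq d$, that is, $\kappa=\rho_j$ with $j\leq m$. This proves (i).

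\medskip
(ii) The span of the $q_{k_j}^B$ is invariant, so it suffices to show that $\langle p_j,q_{k_j}\rangle\neq0$. If $p$ is homogeneous of degree $k$, then $\langle p,\ell_A^k\rangle=k!\,p(A)$. Also $q_k=E\big(\ell_{zz^\top-I}^{\,k}\big)$. Because $2j-1$ is odd,
\[
\Delta_{2j-1}(zz^\top-I)=z_1^2+\cdots+z_{2j-1}^2-1.
\]
Consequently
\[
\langle p_j,q_{k_j}\rangle=k_j!\;E\left[\left(\chi^2_{2j-1}-1\right)^j\right].
\]
For $j\geq2$ all the cumulants of $\chi^2_{2j-1}-1$ are positive, the first being $2j-2$. Hence all its moments are positive, and (ii) follows.

\medskip
(iii) The factor of $(\alpha)_\kappa$ indexed by $(i,l)$ vanishes at $\alpha=0$ exactly when $i=2l-1$. The order of the zero of $(\alpha)_\kappa$ at $\alpha=0$ is therefore the number of $l\in\{1,\ldots,m\}$ with $\kappa_{2l-1}\geq l$. Equivalently, it is the number of $l$ with $\kappa\geq\rho_l$ coordinatewise. Note that $\rho_1\leq\rho_2\leq\cdots\leq\rho_m$.

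For $q\in\mathcal P_\kappa$, two applications of (F2) give
\begin{align}
(\alpha)_\kappa\,p_j(-\partial)\left[(\det Y)^{-\alpha}q(Y^{-1})\right]
&=(p_jq)(-\partial)(\det Y)^{-\alpha}\notag\\
&=(\det Y)^{-\alpha}\sum_{\kappa'}(\alpha)_{\kappa'}\,[p_jq]_{\kappa'}(Y^{-1}).
\tag{A.2}
\label{eq:twice}
\end{align}
Since $q$ is a linear combination of products of linear forms, repeated use of (F3) shows that only partitions $\kappa'\geq\rho_j$ occur in the sum. The right side is thus $O(\alpha^j)$ as $\alpha\to0$.

If $|\kappa|<k_j$, then $\kappa\not\geq\rho_j$, so $(\alpha)_\kappa$ has a zero of order at most $j-1$. Dividing (\ref{eq:twice}) by $(\alpha)_\kappa$ and letting $\alpha\to0$ gives $p_j(-\partial)[q(Y^{-1})]=0$. By linearity this holds for every $q$ of degree less than $k_j$.

Finally take $q=p_j$. By (F1), $p_j^2\in\mathcal P_{2\rho_j}$. The partition $2\rho_j$ has only $2j-1$ nonzero parts, so $(\alpha)_{2\rho_j}$ and $(\alpha)_{\rho_j}$ both have a zero of order exactly $j$. Their ratio tends to a finite limit $c_j\neq0$, and (\ref{eq:twice}) yields $p_j(-\partial)[p_j(Y^{-1})]=c_j\,p_j(Y^{-1})^2$.
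\end{proof}

\end{document}
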